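\documentclass[12pt,a4paper]{amsart}

\usepackage{amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{defn}[thm]{Definition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}[thm]{Remark}

\newcommand{\lh}{\lambda_{\mathcal H}}
\newcommand{\cE}{\mathcal E}
\newcommand{\cR}{\mathcal R}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\conv}{conv}

\usepackage{hyperref}

\title[Optimal sets for a Bonnesen type inequality]{Optimal convex sets for the Bonnesen type isoperimetric inequality in high dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{document}

\begin{abstract}
We prove that there is an absolute constant $N$ such that, in every dimension $n\geq N$ and for every $\lambda>0$, the isoperimetric deficit has exactly one minimizer, up to similarities, among the convex bodies whose Hausdorff deviation from the spherical shape equals $\lambda$. The minimizer is an explicit spindle, bounded by a piece of an unduloid and two cones. The same holds in every dimension $n\geq3$ when $\lambda\geq N$. As a consequence, for $n\geq N$ the spindles are the only convex bodies of largest circumradius for given volume and perimeter, the ball apart. This extends a planar theorem of Favard.
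\end{abstract}

\maketitle

\section{Introduction}
In the 1920s Bonnesen \cite{Bo} showed that a plane convex set which is almost optimal in the isoperimetric inequality is uniformly close to a disc. Soon afterwards Favard \cite{Fa} found that, for given area and perimeter, the symmetric lens has the largest circumradius. In higher dimension the correct order of closeness was determined by Fuglede \cite{Fu} for convex sets, and by Fusco, Gelli and Pisante \cite{FGP} for sets with an interior cone condition. The two quantities compared in these results are the following. We write $B$ for the closed unit ball of $\mathbb R^n$, $\omega_n$ for its volume, $P$ for the perimeter and $d_{\mathcal H}$ for the Hausdorff distance.

\begin{defn}
The isoperimetric deficit and the deviation from the spherical shape of a convex body $K\subset\mathbb R^n$ with $|K|=\omega_nr^n$ are
$$D(K)=\frac{P(K)}{P(rB)}-1,\qquad \lh(K)=\min_{z\in\mathbb R^n}\frac{d_{\mathcal H}(K,z+rB)}{r}.$$
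\end{defn}

For small deficit, Fuglede's theorem bounds $\lh$ by a multiple of $(D\log\frac1D)^{1/2}$ if $n=3$, and of $D^{2/(n+1)}$ if $n\geq4$. To know the best possible inequality between $D$ and $\lh$ one has to minimize the first at each fixed value of the second. In the plane this was done by Alvino, Ferone and Nitsch \cite{AFN}, who also constructed the minimizer.

\begin{thm}[\cite{AFN}]\label{thm:AFN}
Among the plane convex bodies with a given deviation $\lh>0$ there is exactly one, up to similarities, with least isoperimetric deficit.
\end{thm}

Bove, Croce and Pisante \cite{BCP1} studied the existence of a minimizer of $D/\lh^2$ among plane convex sets with an interior cone condition. In \cite{BCP2} they proved existence for a related ratio in $\mathbb R^3$, and pointed out that what is known on optimal shapes is almost entirely planar. Favard's problem has been solved in $\mathbb R^3$ with the diameter in place of the circumradius: by Zalgaller \cite{Za} for given volume and perimeter, and by Campi and Gronchi \cite{CG} for given volume and mean width. The following bodies are the $n$-dimensional version of those of Zalgaller. From now on $n\geq3$ and $m=n-1$.

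\begin{defn}\label{def:spindle}
Given $\tau\in(0,1)$, put $\beta=\sqrt{1-\tau^2}$, $r_0=(1-m^{-2})\beta$, $f=\beta r_0^{m-1}/m$ and
$$\chi(r)=\beta\quad\text{for } 0\le r\le r_0,\qquad \chi(r)=r+\frac fm\,r^{1-m}\quad\text{for } r\geq r_0 .$$
Let $r_1\in(r_0,1)$ solve $\chi(r_1)=1$. A spindle is a body similar to
$$Z_\tau=\Big\{(x',x_n)\in\mathbb R^m\times\mathbb R:\ |x'|\le r_1,\ |x_n|\le\int_{|x'|}^{r_1}\frac{\chi\,dr}{\sqrt{1-\chi^2}}\Big\}.$$
\end{defn}

\begin{rem}
The function $\chi$ is continuous and nondecreasing, so $Z_\tau$ is convex. Its boundary consists of a piece of an unduloid, a hypersurface of constant mean curvature, and of two cones tangent to it. By Lemma \ref{lem:diam} below, for every $\lambda>0$ there is, up to isometries, exactly one spindle of volume $\omega_n$ and diameter $2(1+\lambda)$. We call it $S_\lambda$.
\end{rem}

Our main result, Theorem \ref{thm:main}, states that there is an absolute constant $N$ such that every convex body $K\subset\mathbb R^n$ with $\lh(K)=\lambda>0$ satisfies
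$$D(K)\geq D(S_\lambda)\qquad\text{if } n\geq N\text{ or }\lambda\geq N,$$
with equality only when $K$ is similar to $S_\lambda$. In all dimensions $n\geq N$ this gives the counterparts of Theorem \ref{thm:AFN} and of Favard's theorem (Corollary \ref{cor:favard}), with no smallness assumption and no cone condition. We do not compute $N$, and the bounded range $n<N$, $\lambda<N$ is not covered.

The diameter can be treated by Schwarz symmetrization. The deviation, instead, is in general decided by $n+1$ contact points, some outside and some inside the optimal ball, and symmetrization does not preserve it. We show that in a body which does at least as well as the spindle the contact points are outer and form two small clusters. We then show that each cluster is a single point. The main tool for the first part is an asymptotically sharp bound for the upper tail of the support function (Lemma \ref{lem:tail}). Its proof borrows the use of the Brenier map from Figalli, Maggi and Pratelli \cite{FMP}, and the classical expansion of the support function in spherical harmonics. For the latter, and for all standard facts on convex bodies, we refer to \cite{Sch}.

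\section{Main Result}
We need six lemmas. The letters $c,C$ stand for positive constants which do not depend on the dimension, and $A\asymp A'$ means $cA\le A'\le CA$. For instance $\omega_m/\omega_n\asymp\sqrt n$. When we deal with a sequence we omit the index, constants do not depend on it, and statements are meant for large values of it.

Let $K$ be a convex body with support function $h_K$, and let $e$ be a unit vector. We write the measure of $K\cap\{\ip xe=s\}$ as $\omega_mr_K(s)^m$ and call $r_K(s)$ the radius of this section. The function $r_K$ is concave on its support. The isoperimetric inequality in the sections gives, also for $n=2$,
\begin{equation}\label{eq:sec}
P(K)\max r_K\geq(n-1)|K|.
\end{equation}
We set $J(K)=(P(K)-m|K|)/\omega_m$. We denote by $J(K;e,s)$ the same expression, where only the parts of $\partial K$ and $K$ with $\ip xe>s$ or $\ip xe=h_K(e)$ are counted.

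Suppose that $r_K$ is nonincreasing on $[s,h]$, where $h=h_K(e)$, and let $\rho=r_K(s)$. For $0\le r\le\rho$ consider the depth $y(r)=h-\max\{s'\le h:r_K(s')\geq r\}$. It is convex and nondecreasing, and $y(0)=0$. Let $q(r)\geq1$ be the perimeter of the section at depth $y(r)$ divided by $m\omega_mr^{m-1}$. The coarea formula and Jensen's inequality give, as usual in Schwarz symmetrization,
\begin{equation}\label{eq:coarea}
\begin{split}
J(K;e,s)\geq{}&\int_0^\rho mr^{m-1}\Big(\sqrt{1+q^2y'^2}-ry'\Big)dr\\
&+m\rho^{m-1}(1-\rho)\big(h-s-y(\rho)\big).
\end{split}
\end{equation}

In the next four lemmas $Z=Z_\tau$, the length of its axis is $2\ell$, its volume is $\omega_n\varrho^n$, and
$$M(\rho)=\int_0^\rho mr^{m-1}\sqrt{1-\chi^2}\,dr,$$
$$\Gamma(r)=fr\Big(1-m\Big(\frac r{r_0}\Big)^{m-1}+(m-1)\Big(\frac r{r_0}\Big)^m\Big).$$
Observe that $\Gamma(r)/r$ decreases from $f$ to $0$ on $(0,r_0]$.

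\begin{lem}\label{lem:cal}
In the situation of \eqref{eq:coarea}, if $r_0\le\rho\le r_1$ then
$$J(K;e,s)\geq M(\rho)+f(h-s)+\cR,$$
where, with $x=qy'$,
\begin{align*}
\cR={}&\int_0^\rho mr^{m-1}\Big(\sqrt{1+x^2}-\chi x-\sqrt{1-\chi^2}+\chi x\Big(1-\frac1q\Big)\Big)dr\\
&+\int_{(0,r_0)}\Gamma\,dy'\ \geq0 .
\end{align*}
\end{lem}
\begin{proof}
The integral in \eqref{eq:coarea} is the sum of $M(\rho)$, of the first integral in $\cR$, and of $\int_0^\rho mr^{m-1}(\chi-r)y'\,dr$. Now $mr^{m-1}(\chi-r)$ equals $f-\Gamma'$ on $[0,r_0]$ and $f$ on $[r_0,r_1]$. We integrate $\Gamma'y'$ by parts and use $m\rho^{m-1}(1-\rho)\geq f$.
\end{proof}

\begin{lem}\label{lem:spindle}
\begin{enumerate}
\item[a)] $J(tZ)\le2M(r_1)+2tf\ell$ for all $t>0$, with equality only for $t=1$.
\item[b)] $\ell\asymp1/\tau$ and $\varrho^n\asymp1+\ell/\sqrt n$. For fixed $n$, both $\ell$ and $\varrho$ tend to $1$ as $\tau\to1$.
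\item[c)] If $n\geq4$ and $\tau\geq c$, then $\ell=1/\tau+O(\beta^2/n)$ and $\varrho=1+O(\beta^m/n)$.
\end{enumerate}
\end{lem}
\begin{proof}
For the two halves of $Z$ Lemma \ref{lem:cal} is an equality with $\cR=0$, so $J(Z)=2M(r_1)+2f\ell$. The function $(r^m\chi)'-nr^m-f/m$ vanishes on $(r_0,r_1)$ and has integral zero on $(0,r_0)$. Integrating the derivative of $r^m\sqrt{1-\chi^2}$ over $(0,r_1)$ we therefore find
\begin{equation}\label{eq:virial}
P(Z)=n|Z|+2\omega_mf\ell/m .
\end{equation}
Hence $\phi(t)=J(tZ)-2tf\ell$ satisfies $\phi'(1)=0$. Moreover $\phi(0)=0$, $\phi'(0)<0$ and $\phi(1)>0$, while the trinomial $\phi'$ has at most two positive roots, counted with multiplicity. This proves a).

On $(r_0,r_1)$ we have $\chi'=1-(r_0/r)^m/n$ and $r_0/r\le\beta/\chi$. It follows that
$$0\le\ell-\frac{1-\beta^2/m^2}\tau\le\frac1m\int_\beta^1\Big(\frac\beta s\Big)^m\frac{s\,ds}{\sqrt{1-s^2}} .$$
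The right side is at most $\beta$, and at most $\beta^2/m$ if $m\geq3$. Since $\chi\geq r$ we have $2\omega_mM(r_1)\le\omega_n$, and $|Z|\le\omega_mJ(Z)$ gives $\varrho^n\le1+C\beta^m\ell/\sqrt n$. On the other hand $r_1\geq1-m^{-2}$, and $Z$ contains a double cone of volume $2\ell\omega_mr_1^m/n$. Thus $\varrho^n\geq c\ell/\sqrt n$ and, by the isoperimetric inequality and \eqref{eq:virial},
\begin{equation}\label{eq:PV}
\frac1\varrho\le\frac{P(Z)}{n|Z|}\le1+\frac{2\beta^m}{m^2}.
\end{equation}
These bounds give b) and c).
\end{proof}

The next lemma solves the diameter problem, which for $n=3$ is the subject of \cite{Za}.

\begin{lem}\label{lem:diam}
If $K$ is a convex body with $|K|=|Z|$ and $P(K)\le P(Z)$, then its diameter is at most $2\ell$, with equality only if $K$ is congruent to $Z$. The spindle $S_\lambda$ is well defined for every $\lambda>0$, and $D(S_\lambda)$ is strictly increasing in $\lambda$.
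\end{lem}
\begin{proof}
Let $w$ be the width of $K$ in a direction $e$, and choose $t$ so that $\max r_{tK}=r_1$. We apply Lemma \ref{lem:cal} to $tK$ on both sides of a largest section, with remainders $\cR_+$ and $\cR_-$. Since $J(tK)\le J(tZ)$, Lemma \ref{lem:spindle} a) yields
\begin{equation}\label{eq:width}
\cR_++\cR_-\le tf(2\ell-w).
\end{equation}
So $w\le2\ell$. If $w=2\ell$, then $t=1$ and $\cR_\pm=0$, so the sections of $K$ are balls with the same radii as those of $Z$. Equality in Jensen's inequality in \eqref{eq:coarea} forces their centers to lie on a line parallel to $e$.

Different values of $\tau$ give spindles which are not similar. By what we have proved they have different ratios $\ell/\varrho$, and the larger ratio goes with the larger deficit. The ratio is continuous in $\tau$, and by Lemma \ref{lem:spindle} b) it takes all values in $(1,\infty)$.
\end{proof}

We now prove that the two ends of a diameter may be replaced by two small clusters. Spreading a tip over an angle $\varepsilon$ saves a length of order $\varepsilon^2$, but has a cost of order $\varepsilon$. For $0<s<1$ we put
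$$k(s)=\frac{\sqrt n\,s}{\sqrt{1-s^2}} .$$

\begin{lem}\label{lem:cluster}
There is an absolute constant $c_0>0$ with the following property. Let $K$ be a convex body with $|K|=|Z|$ and $P(K)\le P(Z)$, and let $k=k(\tau)$. Let $X\subset K$ be a finite subset of a sphere of radius $\ell$ whose center lies in $\conv X$. If $X$ is the union of two sets of diameter at most $c_0\ell\min\{1/k,\sqrt k\}$, then $K$ is congruent to $Z$.
\end{lem}
\begin{proof}
Let the center be $0$, and let $\varepsilon\ell=|p_1-p_2|$ be the larger of the two diameters, with $p_1,p_2$ in the same set. Take $p_3$ in the other set. As $0\in\conv X$, the chord $[p_1,p_3]$ passes within $\varepsilon\ell$ of $0$, that is $|p_1+p_3|\le2\varepsilon\ell$. If $\varepsilon=0$ we conclude by Lemma \ref{lem:diam}. We assume $\varepsilon>0$ and look for a contradiction.

Let $e$ be the direction of $p_1+p_2$, so that $\ip{p_1-p_3}e\geq2\ell-5\varepsilon^2\ell$, and let $t$ be as in \eqref{eq:width}. From $J(tZ)>0$ and \eqref{eq:PV} we get $t\le3$. From $\omega_m(r_1/t)^m\ell/n\le|K|\le2\ell\omega_mr_1^m$ we get $t\geq1/3$. Let $y$, $q$, $x$ refer to the upper part of $tK$, and let $y_0$ be the depth of the segment $W=[tp_1,tp_2]$. By \eqref{eq:width},
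$$\cR_++fy_0\le Cf\varepsilon^2/\tau .$$
On the interval $1-\frac1m\le r/r_0\le1-\frac1{2m}$ we have $\Gamma(r)/r\geq cf$, and hence $\int\Gamma\,dy'\geq cf(ry'(r)-y(r))$. The integral of $mr^{m-1}$ over this interval is at least $cmf$. So the interval contains a point $r$ of differentiability of $y$ at which
\begin{equation}\label{eq:three}
m\frac{(\beta-\tau x)^2}{1+x}+m\beta x\Big(1-\frac1q\Big)+(ry'-y+y_0)\le C\frac{\varepsilon^2}\tau .
\end{equation}
We claim that
\begin{equation}\label{eq:xmu}
x\min\Big\{\beta,\frac\varepsilon{k\beta}\Big\}\le C\frac{\varepsilon^2}\tau .
\end{equation}
If $q\geq1+1/m$ this follows from the second term in \eqref{eq:three}. If $q<1+1/m$ and $y\le y_0$ it follows from the third. In the remaining case let $\Sigma$ be the section at depth $y$, let $\Pi$ be its projection along $W$, and put $\vartheta=|W||\Pi|/(m|\Sigma|)$. For small $s>0$ the section at depth $y-s(y-y_0)$ contains $(1-s)\Sigma+sW$, whose radius is $r(1-s+s\vartheta)+O(s^2)$. Hence $ry'-y+y_0\geq\vartheta ry'$. Now \eqref{eq:sec}, applied to $\Sigma$, gives
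$$|\Pi|\geq\omega_{m-1}\Big(\frac{(m-1)r}{mq}\Big)^{m-1},\qquad\text{so that}\qquad \vartheta r\geq\frac{c\,\varepsilon\ell}{\sqrt m}\geq\frac{c\,\varepsilon}{k\beta}.$$
This proves \eqref{eq:xmu}.

Since $\beta^{-2}=1+k^2/n$, we have $\beta\geq c\min\{1,1/k\}$. There are three possibilities.
\begin{enumerate}
\item[1)] $x\geq\beta/(2\tau)$. Then \eqref{eq:xmu} gives $\varepsilon\geq c\min\{1,1/k\}$.
\item[2)] $x<\beta/(2\tau)$ and $k\geq1$. Then the first term in \eqref{eq:three} gives $\varepsilon^2\geq cm\beta^2\tau^2\geq ck^2\beta^4\geq c/k^2$.
\item[3)] $x<\beta/(2\tau)$ and $k<1$. Then $\beta\asymp1$ and $\varepsilon^2/\tau\asymp\sqrt m\,\varepsilon^2/k\le c_0^2\sqrt m$. For small $c_0$ the first term in \eqref{eq:three} forces $x\geq\sqrt m$, and \eqref{eq:xmu} gives $\min\{1,\varepsilon/k\}\le C\varepsilon^2/k$. Hence $\varepsilon\geq c\sqrt k$.
\end{enumerate}
Each of them is impossible if $c_0$ is small enough.
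\end{proof}

Let $\sigma$ be the uniform probability measure on $\mathbb S^{n-1}$. We denote by $H(u,s)$ the cap $\{\theta:\ip\theta u>s\}$ and by $g(s)$ its measure.

\begin{lem}\label{lem:caps}
Suppose that $k=k(s)\geq c$, and let $u,v$ be unit vectors. Then:
\begin{enumerate}
\item[a)] $g(s)\asymp(1-s^2)^{(m-1)/2}/k$, $\ -g'(s)\asymp k^2g(s)/s$ and $\int_s^1g\asymp sg(s)/k^2$. In the last two relations the ratio of the two sides tends to $1$ as $n,k\to\infty$.
\item[b)] $\sigma(H(u,s)\setminus H(v,s))\geq c\min\{1,k|u-v|\}\,g(s)$.
\item[c)] $\sigma(H(u,s)\cap H(v,s))\le g(s)\exp\big(-ck^2(2/|u+v|-1)\big)$.
\end{enumerate}
\end{lem}
\begin{proof}
We have $-g'(s)\asymp\sqrt n(1-s^2)^{(n-3)/2}$. For $s'=s(1+y/k^2)\in[s,1)$,
$$\frac{g'(s')}{g'(s)}=\Big(1-\frac{2y}n-\frac{y^2}{nk^2}\Big)^{\frac{n-3}2}.$$
This is at most $Ce^{-cy}$, at least $c$ for $y\le c$, and tends to $e^{-y}$ as $n,k\to\infty$. Integration gives a).

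The measure in b) increases with the angle $\alpha$ between $u$ and $v$, so we may assume $\alpha\le c/k$. Write
\begin{equation}\label{eq:polar}
\theta=s'u+\sqrt{1-s'^2}\,\zeta,\qquad\zeta\in u^\perp,\quad|\zeta|=1 .
\end{equation}
With probability at least $c$, the component of $\zeta$ towards $v$ is below $-c/\sqrt n$. If moreover $0<y<ck\alpha$, with $c$ small, then $\ip\theta v\le s$. This gives b).

The intersection in c) lies in a cap of level $2s/|u+v|$, and c) follows from a) because $k(s)^2/s$ is increasing.
\end{proof}

For $a>1$ let $Q_a=\conv(B\cup\{\pm ae\})$. All the tangent hyperplanes of $Q_a$ touch $B$, and a decomposition into cones with vertex $0$ gives
$$P(Q_a)=n|Q_a|,\qquad|Q_a|=(1+\cE(a))\,\omega_n,$$
where
$$\cE(a)=\int(a|\theta_1|-1)_+\,d\sigma=2\int_1^ag(t/a)\,dt .$$
Put $\kappa=k(1/a)=\sqrt{n/(a^2-1)}$ and $b=1-a^{-2}=(1+\kappa^2/n)^{-1}$. We have $1+\cE(a)\le a$ and $1+\cE(a)\asymp1+a/\sqrt n$. If $\kappa\geq c$, Lemma \ref{lem:caps} gives
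\begin{equation}\label{eq:E}
\cE(a)\asymp g(1/a)/\kappa^2,\qquad g(1/a)\asymp b^{(m-1)/2}/\kappa .
\end{equation}
We shall consider sequences of pairs $(n,a)$ of three types, each with its own error $\delta\to0$:
\begin{enumerate}
\item[(A)] $\kappa\to0$, and $\delta=\kappa$;
\item[(B)] $n\to\infty$, $c\le\kappa\le\log n$, and $\delta=n^{-1/9}$;
\item[(C)] $n\to\infty$, $\kappa\geq\log n$, and $\delta=(\log n)/n$.
\end{enumerate}

\begin{lem}\label{lem:tail}
Along a sequence of type {\rm(A)}, {\rm(B)} or {\rm(C)}, write $\cE=\cE(a)$ and let $K\subset\mathbb R^n$ be convex bodies with $|K|=|Q_a|$ and $P(K)\le P(Q_a)$. Then, after a translation of $K$, there is $t_0$ with $0\le t_0-1\le C\delta/(1+\kappa)^2$ such that
\begin{equation}\label{eq:tail}
\int(h_K-t_0)_+\,d\sigma\le(1+C\delta)\,\cE .
\end{equation}
In case {\rm(C)} we also have $|K\triangle B|\le Cn\,\cE^{1/4}\omega_n$.
\end{lem}
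\begin{proof}
Let $V_j$ be the mixed volume of $j$ copies of $K$ and $n-j$ copies of $B$. By the Alexandrov--Fenchel inequality $V_j$ is log-concave in $j$. Since $V_{n-1}=P(K)/n\le V_n$, it is nondecreasing. In particular $V_1\le V_n$, that is
\begin{equation}\label{eq:AF}
\int h_K\,d\sigma\le1+\cE .
\end{equation}
Put $\Theta(t)=\int(h_K-t)_+\,d\sigma$ and $U(t)=|K\setminus tB|/\omega_n$. Urysohn's inequality for $K\cap tB$ gives $\int\min\{h_K,t\}\,d\sigma\geq(1-U(t))^{1/n}$ when $U(t)<1$. Hence
\begin{equation}\label{eq:Theta}
\Theta(t)\le\cE+2U(t)/n\qquad\text{if }U(t)\le1/2 .
\end{equation}

\emph{Case} (A). Here $\cE\asymp1/\kappa$. We take $0\in K$ and $t_0=1$, and use \eqref{eq:AF}.

\emph{Case} (B). Here $\cE\le C$. Let $\mathbb E$ denote the average over $K$. By \eqref{eq:sec}, $\max r_K\geq m/n$ in every direction. So each one-dimensional marginal of the uniform measure on $K$ is a log-concave density with maximum at least $c\sqrt n$, and has variance at most $C/n$. Lee and Vempala \cite{LV} proved that the Cheeger constant of a log-concave measure with covariance matrix $A$ is at least $c(\operatorname{tr}A^2)^{-1/4}$. Thus, with $\psi=cn^{1/4}$,
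\begin{equation}\label{eq:cheeger}
\psi\,\mathbb E|u|\le\mathbb E|\nabla u|
\end{equation}
for every bounded locally Lipschitz $u$ in the interior of $K$ with mean or median zero.

Let $T$ be the Brenier map between the uniform measures on $K$ and $B$. It is smooth in the interior of $K$ by \cite{Ca}. The eigenvalues $\mu_i>0$ of the symmetric matrix $DT$ have product $1/(1+\cE)$, and $\mathbb E\operatorname{div}T\le P(K)/|K|\le n$. Therefore
$$\mathbb E\sum_i(\mu_i-1-\log\mu_i)\le\cE .$$
Let $\varphi(x)=x^2$ on $[0,1]$ and $\varphi(x)=2x-1$ for $x\geq1$, and let $G$ be the Hilbert--Schmidt norm of $DT-I$. Since $\varphi(\sqrt x)$ is subadditive, we get $\mathbb E\varphi(G)\le C\cE$, and in particular $\mathbb EG\le C$.

Translate $K$ so that $Y(x)=T(x)-x$ has mean zero. Applying \eqref{eq:cheeger} to $\ip Yv$ and averaging over a standard Gaussian vector $v$, we obtain $\mathbb E|Y|\le C/\psi$. So, with $\eta=n^{-1/8}$, the function $w=\frac\psi2(|Y|-\eta/2)_+$ has median zero. We apply \eqref{eq:cheeger} to $\varphi(w)$ and use $\varphi'(w)G\le\varphi(w)+\varphi(G)$. This gives $\mathbb E\varphi(w)\le\mathbb E\varphi(G)\le C\cE$. Outside $(1+\eta)B$ we have $w\geq\psi\eta/4\to\infty$. Hence $U(1+\eta)=o(\cE)$, and by \eqref{eq:Theta} we can take $t_0=1+\eta$.

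\emph{Case} (C). By \eqref{eq:E}, $g(1/a)$ and $\cE$ tend to zero faster than every power of $1/n$. Translate $K$ so that $h=h_K$ has no spherical harmonic of degree one. We have
$$\int\Big(h^2-\frac{|\nabla h|^2}m\Big)d\sigma=\frac{V_2}{\omega_n}\geq1,\qquad1\le\int h\,d\sigma\le1+\cE .$$
As the eigenvalue of the harmonics of degree two is $2n$, it follows that $\|h-1\|_2^2+\|\nabla h\|_2^2/m\le C\cE$. Let $p=2m/(m-2)$. The sharp Sobolev inequality $\|u\|_p^2\le\|u\|_2^2+\frac{p-2}m\|\nabla u\|_2^2$ for $\sigma$ (see \cite{Be}) gives $\|h-1\|_p^2\le C\cE$.

Now put $\eta=1/(n\kappa^2)$. By \eqref{eq:E} and $\kappa^2b\le n$,
$$\cE/\eta^2\asymp n^2\kappa^2g(1/a)\le Cn^{5/2}b^{(m-2)/2}.$$
So $(C\cE/\eta^2)^{p/2}\le Cb\,\cE/\eta^2\le Cn^3g(1/a)$, and Chebyshev's inequality gives
\begin{equation}\label{eq:start}
\sigma\{h>1+\eta\}\le Cn^3g(1/a),\qquad\Theta(1+\eta)\le Cn^2\cE .
\end{equation}

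Let $1\le t\le1+1/n$ and suppose that $\sigma\{h>t\}=g(s)$ with $k(s)\geq1$. For $t'>t$, the set $\{h>t\}$ contains the open neighbourhood of angular radius $\arccos(t/t')$ of $\{\theta:t'\theta\in K\}$. By the isoperimetric inequality on the sphere, the measure of the latter set is at most that of the corresponding set for the body $t\conv(B\cup\{e/s\})$. Integrating in $t'$ we get
\begin{equation}\label{eq:levy}
U(t)\le\tfrac12t^n\cE(1/s)\le C\sigma\{h>t\}/k(s)^2 .
\end{equation}
Of course $U(t)=0$ if $\sigma\{h>t\}=0$.

By Lemma \ref{lem:caps} a), at the level where $k=\kappa/2$ the function $g$ exceeds $ce^{c\log^2n}g(1/a)$. So \eqref{eq:start} shows that $k(s)\geq\kappa/2$ when $t\geq1+\eta$. Since $\Theta'=-\sigma\{h>t\}$, \eqref{eq:Theta} and \eqref{eq:levy} give
$$\Theta\le\cE-C\eta\,\Theta'\qquad\text{a.e. in }[1+\eta,1+1/n].$$
Together with \eqref{eq:start}, this yields $\Theta(t_0)\le(1+1/n)\cE$ at a point $t_0=1+C\eta\log n$, which lies in this interval. Finally, for $t=1+\cE^{1/4}$ we have $\sigma\{h>t\}\le C\cE^{1/2}$. By \eqref{eq:levy}, $|B\setminus K|\le|K\setminus B|\le Cn\,\cE^{1/4}\omega_n$.
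\end{proof}

We can now state and prove the main theorem.

\begin{thm}\label{thm:main}
There is an absolute constant $N$ such that the following holds whenever $n\geq3$, $\lambda>0$ and $\max\{n,\lambda\}\geq N$. We have $\lh(S_\lambda)=\lambda$, and every convex body $K\subset\mathbb R^n$ with $\lh(K)=\lambda$ satisfies
$$D(K)\geq D(S_\lambda),$$
with equality if and only if $K$ is similar to $S_\lambda$.
\end{thm}
\begin{proof}
It is enough to show that $\lh(K)=\lambda$ and $D(K)\le D(S_\lambda)$ imply that $K$ is similar to $S_\lambda$. Indeed $\lambda'=\lh(S_\lambda)\geq\lambda$, so $D(S_\lambda)\le D(S_{\lambda'})$, and this implication, used for $\lambda'$, gives $\lambda'=\lambda$. We suppose that there is a sequence of counterexamples $K$ with $\max\{n,\lambda\}\to\infty$, and we pass to subsequences freely. The argument has five steps.

\medskip
\textbf{Step 1.} We fix the scale. Choose $a>1$ such that
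$$a=(1+\lambda)\bar\varrho,\qquad\bar\varrho=(1+\cE(a))^{1/n},$$
and dilate $K$ so that $|K|=|Q_a|=\omega_n\bar\varrho^n$. By Lemma \ref{lem:diam}, $D(S_\lambda)\le D(Q_a)$, so $P(K)\le P(Q_a)$. If $n$ is bounded then $a\to\infty$ and $\kappa\to0$. We may therefore assume that the sequence is of type (A), (B) or (C), and Lemma \ref{lem:tail} applies.

Let $Z=Z_\tau$ be similar to $S_\lambda$. We claim that $k(\tau)\asymp\kappa$. By Lemma \ref{lem:spindle} b),
$$\ell(1+\ell/\sqrt n)^{-1/n}\asymp1+\lambda\asymp a(1+a/\sqrt n)^{-1/n},$$
so $1/\tau\asymp\ell\asymp a$. This proves the claim if $a\to\infty$. If $a$ is bounded, then $n\to\infty$ and Lemma \ref{lem:spindle} c) gives $\lambda\asymp\beta^2$. Also $a^{1-1/n}\le1+\lambda\le a$, so $\lambda\asymp b$, and the claim follows again.

By Lemma \ref{lem:cluster}, we reach a contradiction once we have proved the following statement.
\begin{enumerate}
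\item[$(*)$] There is a finite set $X\subset K$, lying on a sphere of radius $a$ whose center is in $\conv X$, which is the union of two sets of diameter $o(a\min\{1/\kappa,\sqrt\kappa\})$.
\end{enumerate}

\medskip
\textbf{Step 2.} We prove $(*)$ when $\lambda>1$. The circumcenter of $K$ lies in $K$, so every point of the concentric ball of radius $\bar\varrho$ is within $\bar\varrho$ of $K$. Hence the circumradius is $a$. We place the origin at the circumcenter and choose a finite set $X=\{p_i\}\subset K$ with $|p_i|=a$ and $0\in\conv X$. For $t>0$ let
$$\Psi(t)=\min_{z\in\mathbb R^n}\int\big(\max_i\ip{p_i-z}\theta-t\big)_+d\sigma(\theta).$$
Then $\Psi(a)=0$, and $\Psi(t_0)\le(1+C\delta)\cE$ by \eqref{eq:tail}.

Given $t<a$, take a minimizer $z$ and put
$$u_i=\frac{p_i-z}{|p_i-z|},\qquad s_i=\frac t{|p_i-z|},\qquad A=\bigcup_iH(u_i,s_i),$$
where the cap is empty if $|p_i-z|\le t$. The integral is a convex $C^1$ function of $(z,t)$. So $\Psi$ is convex and differentiable, with
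$$\Psi'(t)=-\sigma(A),\qquad\int_A\theta\,d\sigma=0 .$$
Since $0\in\conv X$, the number $d=\max_i|p_i-z|$ satisfies $d^2\geq a^2+|z|^2$. Let $s=t/d$ and let $H(e,s)$ be a largest cap among those which form $A$. As $A$ has barycenter zero,
$$\int\big(1_{A\setminus H(e,s)}-1_{H(-e,s)}\big)\big(s+\ip\theta e\big)\,d\sigma=s\big(\sigma(A)-2g(s)\big).$$
The integrand is nonnegative, and we deduce
\begin{equation}\label{eq:bath}
\int_A\big(s-|\ip\theta e|\big)_+d\sigma\le s\big(\sigma(A)-2g(s)\big).
\end{equation}
In particular $-\Psi'(t)\geq2g(s)\geq2g(t/a)$. On the other hand, by \eqref{eq:E} and the bound on $t_0-1$,
$$\int_{t_0}^a\big(-\Psi'(t)-2g(t/a)\big)\,dt\le C\delta\cE .$$

Put $\bar\kappa=1+\kappa$. Consider the interval $[\frac a{2\sqrt n},\frac a{\sqrt n}]$ in case (A), and the interval $[t_0,t_0+\frac1{4\bar\kappa^2}]$ in the other cases. On it $t/a\le3/4$ and $k(t/a)\asymp\bar\kappa$, and the integral of $g(t/a)$ over it is at least $c\,\cE$. So we can fix a value of $t$ in it for which
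\begin{equation}\label{eq:goodt}
2g(t/a)\le2g(s)\le\sigma(A)\le2(1+C\delta)\,g(t/a).
\end{equation}
By Lemma \ref{lem:caps} a), this implies
\begin{equation}\label{eq:dz}
d\le a(1+C\delta/\bar\kappa^2),\qquad|z|\le Ca\sqrt\delta/\bar\kappa,\qquad s_i\le s(1+C\sqrt\delta/\bar\kappa).
\end{equation}
As $a>2$ we have $\kappa^2\le n$, and so $\bar\kappa^2\delta\le C\log(1/\delta)$ in all three cases. Therefore
$$g(s_i)\geq e^{-C\bar\kappa\sqrt\delta}g(s)\geq\delta^{1/4}g(s)\qquad\text{for every }i.$$

Suppose that some $u_i$ makes an angle at least $\delta^{1/8}$ with both $e$ and $-e$. We use the coordinates \eqref{eq:polar} with $u=u_i$. Consider the points such that $s_i<s'<s_i(1+c\delta^{1/4}/\bar\kappa^2)$, and such that the component of $\zeta$ towards the nearer of $\pm e$ lies in $[-s/2,0]$. They belong to $A$, they have measure at least $c\delta^{1/4}g(s_i)$, and they satisfy $|\ip\theta e|\le s(1-c\delta^{1/4})$. Then the left side of \eqref{eq:bath} is at least $c\delta^{3/4}sg(s)$, against \eqref{eq:goodt}.

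Thus $X$ splits into two groups, according to whether $u_i$ is within $\delta^{1/8}$ of $e$ or of $-e$. Both are nonempty because $0\in\conv X$. For $i,j$ in different groups we have $|p_i+p_j|\le Ca\delta^{1/8}$, while $|p_j-z|\le d$ gives $\ip{p_j}z\geq-Ca^2\delta/\bar\kappa^2$. Hence $\ip{p_i}z\le Ca^2\delta^{5/8}/\bar\kappa$, and \eqref{eq:dz} improves to
$$s_i\le\bar s:=s(1+C\delta^{5/8}/\bar\kappa).$$
Note that $\bar\kappa\delta^{5/8}\to0$. Now let $i,i'$ be in one group and $j$ in the other. The set $A$ contains the caps of level $\bar s$ around $u_i$, $u_{i'}$ and $u_j$. By Lemma \ref{lem:caps} and \eqref{eq:goodt},
$$\big(2+c\min\{1,\bar\kappa|u_i-u_{i'}|\}-\delta\big)g(\bar s)\le\sigma(A)\le\big(2+C\bar\kappa\delta^{5/8}\big)g(\bar s).$$
So $|u_i-u_{i'}|\le C\delta^{5/8}$, and then $|p_i-p_{i'}|\le Ca\delta^{5/8}$. In each of the three cases $\delta^{5/8}=o(\min\{1/\kappa,\sqrt\kappa\})$, and $(*)$ is proved.

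\medskip
\textbf{Step 3.} From now on $\lambda\le1$. Then $n\to\infty$, $a\le3$, $b\le8/9$ and $\kappa^2\asymp n/b$, so we are in case (C). We place $K$ as in Lemma \ref{lem:tail}. In this step we prove that
\begin{equation}\label{eq:inner}
\min_{\mathbb S^{n-1}}h_K\geq\frac1a+\frac{c\log n}{\kappa^2},
\end{equation}
and that, for unit vectors $e_+$ and $e_-$,
\begin{equation}\label{eq:add}
h_K(e_+)+h_K(e_-)\le2a+o(\kappa^{-4})\qquad\text{if }e_++e_-\to0 .
\end{equation}

We call a quantity negligible if it is $O(b^{cn})$ for some $c>0$, and we write $\approx$ for equality up to a negligible term. Negligible quantities remain so when raised to a fixed positive power, or multiplied by $e^{o(n)}$ or by a fixed power of $\kappa$. Both $\cE$ and $|K\triangle B|/\omega_n$ are negligible. So is $f$, since $\beta^2\le\min\{1-c,Cb\}$.

Let $1/n\le s_1\to0$. In any direction, the integral of $|r_K^m-(1-s^2)^{m/2}|$ over $[-2s_1,2s_1]$ is negligible, and $(1-s^2)^{m/2}=e^{-o(n)}$ there. So the integral of $|r_K-\sqrt{1-s^2}|$ is at most $\eta^2$, with $\eta$ negligible. This difference is then at most $\eta$ at some point of each subinterval of length $\eta$, and concavity gives
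\begin{equation}\label{eq:close}
r_K(s)\approx\sqrt{1-s^2}\qquad\text{uniformly for }|s|\le s_1 .
\end{equation}
In particular a largest section has radius $\approx1$ and level $\approx0$, and $r_K$ is nonincreasing beyond $s_1$.

To prove \eqref{eq:inner}, fix a direction $e$ and choose $t\approx1$ with $\max r_{tK}=1$. Then $\omega_mJ(tK)\le(nt^m-mt^n)|K|\le(1+\cE)\omega_n$. We use \eqref{eq:coarea} on both sides of a largest section, together with $\sqrt{1+y'^2}\geq\chi_*y'+\sqrt{1-\chi_*^2}$. On the lower side we take $\chi_*(r)=r$, which gives $\omega_n/(2\omega_m)$. On the upper side we put $r_2=\sqrt b\,(1-\frac{\log n}{2n})$ and take
$$\chi_*(r)=r\quad\text{for }r<r_2,\qquad\chi_*(r)=r-\frac{r_2^m}m\,r^{1-m}\quad\text{for }r\geq r_2 .$$
Using the concavity of $\sqrt{1-r^2}$, and then $\chi_*'\le1+(r_2/r)^m$, we obtain
\begin{align*}
y(1)+\frac{\cE\omega_n}{\omega_mr_2^m}&\geq\int_{r_2}^1\frac{\chi_*\,dr}{\sqrt{1-\chi_*^2}}\\
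&\geq\sqrt{1-r_2^2}-\sqrt{1-\chi_*(1)^2}-\int_{r_2}^1\Big(\frac{r_2}r\Big)^m\frac{r\,dr}{\sqrt{1-r^2}} .
\end{align*}
In the last line the first term is at least $1/a+cb(\log n)/n$, the second is negligible and the third is $O(b/n)$. By \eqref{eq:E}, the fraction on the left is $O(\kappa^{-2}n^{-1/2})$. Since $h_K(e)\geq y(1)$ up to a negligible term, \eqref{eq:inner} follows.

To prove \eqref{eq:add}, take $s_1=4|e_++e_-|+1/n$. The body $K$ meets $B$ and has diameter at most $2a$, so $K\subset7B$. Hence the two sets $K\cap\{\ip x{e_\pm}\geq s_1\}$ are disjoint. Let $K_0$ be the closure of the rest of $K$. For $|t-1|\le n^{-3}$ the radii $\rho_\pm$ of the two flat faces of $tK_0$ lie in $(r_0,r_1)$, by \eqref{eq:close}. We put
$$\tau_\pm=\sqrt{1-\chi(\rho_\pm)^2},\qquad L=B\cap\{\ip x{e_+}\le\tau_+\}\cap\{\ip x{e_-}\le\tau_-\}.$$
If $t\approx1$, then $\tau_\pm\approx s_1$ and $|L|/|K_0|\approx1$. As $|L|$ decreases with $t$, we can fix $t\approx1$ such that $|tK_0|=|L|$. Minkowski's inequality says that the integral of $h_L(\nu)$ over $\partial(tK_0)$ is at least $n|L|$, where $\nu$ is the outer normal. Since $h_L\le1$ and $h_L(e_\pm)\le\tau_\pm$, the part $tK_0$ contributes to $J(tK)$ at least
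\begin{align*}
\frac{|L|}{\omega_m}-\sum_\pm\tau_\pm\rho_\pm^m&\geq\sum_\pm\int_0^{\tau_\pm}\big((1-s^2)^{m/2}-\rho_\pm^m\big)\,ds\\
&\geq\sum_\pm\big(M(r_1)-M(\rho_\pm)+f\tau_\pm\big).
\end{align*}
In the last inequality we substituted $s=\sqrt{1-\chi(r)^2}$, used $\chi^m\geq r^m+f$ and integrated by parts. We add the bounds of Lemma \ref{lem:cal} for the other two parts, and compare $tK$ with $(ta/\ell)Z$ by Lemma \ref{lem:spindle} a). This gives
$$2M(r_1)+f\sum_\pm\big(th_K(e_\pm)-ts_1+\tau_\pm\big)\le J(tK)\le2M(r_1)+2fta .$$
Dividing by $ft$, we get \eqref{eq:add} with a negligible error.

\medskip
\textbf{Step 4.} We show that $h_K$ has two peaks, which are almost antipodal. Put
$$\xi(u)=\kappa^2\Big(\frac{h_K(u)}a-1\Big),\qquad F(z)=\max_{|u|=1}\big|h_K(u)-\ip zu-\bar\varrho\big| .$$
The convex function $F(z)=d_{\mathcal H}(K,z+\bar\varrho B)$ has minimum $a-\bar\varrho$. The optimality condition provides nonnegative measures $\mu^+,\mu^-$ on the sphere, whose masses $|\mu^\pm|$ add up to $1$, such that
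$$\int u\,d\mu^+=\int u\,d\mu^-,\qquad\int(h_K-\bar\varrho)\,d(\mu^+-\mu^-)=a-\bar\varrho .$$
From \eqref{eq:inner}, $1/a\geq2-a$ and $\bar\varrho\approx1$ we get
\begin{equation}\label{eq:gap}
\bar\varrho-h_K\le a-\bar\varrho-\frac{c\log n}{\kappa^2},\qquad\text{hence}\qquad\int\xi\,d\mu^+\geq c|\mu^-|\log n .
\end{equation}

If $|x|=a(1+y/\kappa^2)$ with $y$ bounded, Lemma \ref{lem:caps} a) gives
\begin{equation}\label{eq:spike}
\int(\ip x\theta-t_0)_+\,d\sigma=\big(\tfrac12+o(1)\big)e^y\cE .
\end{equation}
By \eqref{eq:tail} it follows that $\xi\le1$. Hence, if $\xi(u)$ is bounded below, a point of $K$ with outer normal $u$ has direction within $C/\kappa$ of $u$. Let $\gamma=n^{-1/4}$. For two such points, with directions at distance at least $\gamma/2$, the supports of the integrands in \eqref{eq:spike} meet in a set of measure $o(\cE)$, by Lemma \ref{lem:caps} c) and \eqref{eq:E}. So \eqref{eq:tail} gives
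\begin{equation}\label{eq:sum}
\sum_je^{\xi(u_j)}\le2+o(1)
\end{equation}
for any two or three unit vectors $u_j$ at mutual distance at least $\gamma$.

Let $e_1$ maximize $\xi$, and let $e_2$ maximize $\xi$ among the unit vectors at distance at least $\gamma$ from $e_1$. By \eqref{eq:gap}, $|\mu^-|\to0$. So $\int u\,d\mu^+\to0$, and the $\gamma$-neighbourhood of $e_1$ has $\mu^+$-measure at most $\frac12+o(1)$. As $\int\xi\,d\mu^+\geq0$, we obtain $\xi(e_1)+\xi(e_2)\geq-o(1)$. Then \eqref{eq:sum} forces $\xi(e_1)\to0$ and $\xi(e_2)\to0$, and also
\begin{equation}\label{eq:away}
\xi\to-\infty\quad\text{uniformly at distance at least $\gamma$ from }\{e_1,e_2\}.
\end{equation}
Consequently $\mu^+$ concentrates near $e_1$ and $e_2$, and $e_1+e_2\to0$.

We also need the finer statement
\begin{equation}\label{eq:fine}
\xi(u)\to0\quad\Longrightarrow\quad\operatorname{dist}(u,\{e_1,e_2\})=o(1/\kappa).
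\end{equation}
By \eqref{eq:away} we may suppose that $|u-e_1|<\gamma$. Since $\max\xi\to0$, points of $K$ with outer normals $u,e_1,e_2$ have norm at least some $a'=a(1-o(\kappa^{-2}))$, and their directions are within $o(1/\kappa)$ of these normals. For $t\geq t_0$ the set $\{h_K>t\}$ contains the caps of level $t/a'$ around the three directions, and the third cap does not meet the other two. We use Lemma \ref{lem:caps} b) and integrate in $t$. The left side of \eqref{eq:tail} turns out to be at least $(1+c\min\{1,\kappa|u-e_1|\}-o(1))\cE$, and \eqref{eq:fine} follows.

\medskip
\textbf{Step 5.} We locate an optimal center and prove $(*)$. Let $z$ minimize $F$ in the ball $\{|z|\le\kappa^{-2}\}$. By \eqref{eq:gap}, in this ball $F+\bar\varrho$ is the distance to the farthest point of $K$. Its value $d$ at $z$ satisfies $a\le d\le h_K(e_1)=a+o(\kappa^{-2})$. By optimality there is a probability measure $\nu$, carried by finitely many unit vectors $u$ with $z+du\in K$, such that
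$$\int u\,d\nu=\varepsilon\kappa^2z,\qquad\varepsilon\geq0,$$
and $\varepsilon=0$ if $|z|<\kappa^{-2}$.

From $h_K(e_j)-\ip z{e_j}\le d$ and $e_1+e_2\to0$ we get $\ip z{e_j}=o(\kappa^{-2})$ for $j=1,2$. If $u$ is in the support of $\nu$, then $h_K(u)=d+\ip zu$, so $\xi(u)\geq-1$. By \eqref{eq:away}, $u$ is within $\gamma$ of $e_1$ or $e_2$. Therefore $\ip zu=o(\kappa^{-2})$ and $\xi(u)\to0$. By \eqref{eq:fine}, the support of $\nu$ consists of two groups, lying within $o(1/\kappa)$ of $e_1$ and of $e_2$.

Suppose that $|z|=\kappa^{-2}$. Then $\varepsilon=\kappa^2\int\ip zu\,d\nu\to0$, so both groups are nonempty. Let $\nu_1,\nu_2$ be their masses and $w_1,w_2$ their barycenters. We have $|w_j|=1-o(\kappa^{-2})$ and $|\nu_1w_1+\nu_2w_2|=\varepsilon$, so $|\nu_1-\nu_2|\le\varepsilon+o(\kappa^{-2})$. It follows that
$$\ip z{w_1+w_2}=2\varepsilon\kappa^{-2}-(\nu_1-\nu_2)\ip z{w_1-w_2}\geq-o(\kappa^{-4}).$$
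On the support of $\nu$ we have $|z+du|\geq d+\ip zu+c\kappa^{-4}$, because $z$ is almost orthogonal to $u$. We apply \eqref{eq:add} to the directions of two points $z+du$, one for each group, and take averages. This gives
$$2a+o(\kappa^{-4})\geq2d+\ip z{w_1+w_2}+2c\kappa^{-4}\geq2a+c\kappa^{-4},$$
which is absurd.

Hence $|z|<\kappa^{-2}$. By convexity $z$ is a global minimizer of $F$, so $d=a$, and $\int u\,d\nu=0$. The set $X=z+a\operatorname{supp}\nu$ satisfies $(*)$, and the proof is complete.
\end{proof}

The extension of Favard's theorem follows at once.

\begin{cor}\label{cor:favard}
Let $n\geq3$, $\lambda>0$ and $\max\{n,\lambda\}\geq N$. A convex body $K\subset\mathbb R^n$ with $|K|=\omega_n$ and $P(K)\le P(S_\lambda)$ has circumradius at most $1+\lambda$, with equality only if it is congruent to $S_\lambda$. In particular, let $n\geq N$ and fix a volume and a perimeter larger than that of the ball of this volume. Then, up to isometries, a spindle is the only convex body of largest circumradius.
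\end{cor}
\begin{proof}
If the circumradius is at least $1+\lambda$, then $\lambda'=\lh(K)\geq\lambda$. By Theorem \ref{thm:main} and Lemma \ref{lem:diam},
$$D(K)\geq D(S_{\lambda'})\geq D(S_\lambda)\geq D(K).$$
So $\lambda'=\lambda$ and $K$ is congruent to $S_\lambda$. For the last statement, \eqref{eq:virial} and \eqref{eq:PV} give $\varrho\le1+D(Z_\tau)\le\varrho(1+2\beta^m/m^2)$. By Lemma \ref{lem:spindle} b), every positive number is then the deficit of a spindle.
\end{proof}

\begin{rem}
Let $n\geq N$ and consider a functional $\mathcal F(K)=\Phi(D(K),\lh(K))$ with $\Phi$ strictly increasing in its first variable, for instance a ratio $D/\lh^p$. By Theorem \ref{thm:main}, the infimum of $\mathcal F$ over the convex bodies whose deviation lies in a given subset of $(0,\infty)$ equals its infimum over the corresponding spindles, and any minimizer is a spindle.
\end{rem}

\end{document}
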